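# Sharp Bounds on the Gap Between Gromov-Monge and Gromov-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gromov-Wasserstein (GW) distance compares two measure networks by optimizing over couplings, and the Gromov-Monge (GM) distance does so by optimizing over measure-preserving maps. Mémoli and Needham proved that the two agree for non-atomic measures. We extend their theorem to an inequality for arbitrary measures. For bounded network functions, $\mathrm{GM}_p^p-\mathrm{GW}_p^p$ is controlled by the gap between the classical Monge and Kantorovich problems, plus an explicit function of the atom masses. Both terms vanish in the non-atomic case, and neither can be omitted. For uniform measures on $m$ and $n\ge2$ points, with $n$ dividing $m$, we show that the worst-case gap has exact order $1/m+n/m^{3/2}$. Finally, we show that the largest value of $\mathrm{GM}_p-\mathrm{GW}_p$ on uniform $n$-point metric spaces of diameter at most one has exact order $n^{-1/(2p)}$.

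## 1 Introduction

The Gromov-Wasserstein distance [M] aligns two spaces by a coupling, which may divide the mass of a point among several targets. When each point must have a single target, one uses the Gromov-Monge distance, which is at least as large. Mémoli and Needham [MN, Theorem 2] showed that $\mathrm{GM}_p=\mathrm{GW}_p$ for finite $p$ when both measures are non-atomic. This hypothesis excludes every graph and every point cloud, and equality can indeed fail for finite spaces. We address the following **main question**: how far apart can the two distances be when the measures have atoms?

The answer involves two numbers that depend only on the measures $\mu$ on $X$ and $\nu$ on $Y$. The first, $\lambda(\mu,\nu)$, is the largest difference between the Monge and Kantorovich values of a classical transport problem whose cost is a $[0,1]$-valued step function. The second is
$$\alpha(\mu,\nu)=a_1+\sum_{i\le |Y|}a_i^{3/2},$$
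where $a_1\ge a_2\ge\cdots$ are the masses of the atoms of $\mu$. We prove the following.

- For network functions with values in $[0,1]$, and with no assumption on the measures,
$$\mathrm{GM}_p^p\le \mathrm{GW}_p^p+301(\lambda+\alpha)$$
(Theorem 1). A version for unbounded network functions (Corollary 3.6) contains the Mémoli–Needham theorem as the case $\lambda=\alpha=0$.
- Both error terms are needed (Proposition 4.1 and Example 4.2). In particular, $\mathrm{GM}_p=\mathrm{GW}_p$ for all bounded network functions if and only if $\mu$ is non-atomic or $\nu$ is a Dirac mass.
- For uniform measures on $m$ and $n\ge 2$ points with $n\mid m$, the bound has order $1/m+n/m^{3/2}$. This is optimal up to an absolute constant for all such $m,n$ and all $p$ (Theorem 2).
- For $n$-point metric spaces, and for simple graphs, the optimal bound on $\mathrm{GM}_p-\mathrm{GW}_p$ has order $n^{-1/(2p)}$ (Theorem 3).

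Section 2 gives definitions and reviews earlier work. Section 3 proves the general inequality, and Section 4 proves the lower bounds.

## 2 Measure Networks and Transport Gaps

Throughout, $1\le p<\infty$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

### 2.1 Distances Between Measure Networks

**Definition 2.1** ([CM, MN])**.** A **measure network** $\mathcal X=(X,\omega_X,\mu)$ consists of a Polish space, a measurable **network function** $\omega_X:X\times X\to\mathbb R$ and a fully supported Borel probability measure. It belongs to $\mathsf N_p$ if $\omega_X\in L^p(\mu\otimes\mu)$.

Let $\mathcal Y=(Y,\omega_Y,\nu)$ be a second measure network. Write $\mathcal C(\mu,\nu)$ for the set of couplings and $\mathcal T(\mu,\nu)$ for the set of measurable maps with $\phi_\#\mu=\nu$. Such a map induces the coupling $\pi_\phi=(\mathrm{id},\phi)_\#\mu$. Set
$$\mathrm{dis}_p(\pi)^p=\iint|\omega_X(x,x')-\omega_Y(y,y')|^p\,d\pi(x,y)\,d\pi(x',y'),$$
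$$\mathrm{GW}_p(\mathcal X,\mathcal Y)=\inf_{\pi\in\mathcal C(\mu,\nu)}\mathrm{dis}_p(\pi),\qquad \mathrm{GM}_p(\mathcal X,\mathcal Y)=\inf_{\phi\in\mathcal T(\mu,\nu)}\mathrm{dis}_p(\pi_\phi),$$
with $\inf\emptyset=\infty$.

By Minkowski's inequality, replacing the network functions by $\omega_X',\omega_Y'$ changes the distortion of any coupling by at most
$$\|\omega_X-\omega_X'\|_{L^p(\mu\otimes\mu)}+\|\omega_Y-\omega_Y'\|_{L^p(\nu\otimes\nu)}.\tag{1}$$

### 2.2 Two Invariants of a Pair of Measures

A **step function** on $X\times Y$ is a function that is constant on the products of cells of two finite Borel partitions.

**Definition 2.2.** The **linear gap** of $(\mu,\nu)$ is
$$\lambda(\mu,\nu)=\sup_r\Big(\sup_{\pi\in\mathcal C(\mu,\nu)}\int r\,d\pi-\sup_{\phi\in\mathcal T(\mu,\nu)}\int r\,d\pi_\phi\Big),$$
where $r$ ranges over step functions with values in $[0,1]$. We put $\lambda=\infty$ if $\mathcal T(\mu,\nu)$ is empty. The **atomicity** of $(\mu,\nu)$ is
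$$\alpha(\mu,\nu)=a_1+\sum_{i\le|Y|}a_i^{3/2}.$$
Here $a_1\ge a_2\ge\cdots$ lists the atom masses of $\mu$, padded with zeros, and the sum runs over all $i$ if $Y$ is infinite.

Note that $\alpha\le2\sqrt{a_1}$. We will use Birkhoff's theorem in the following form: a nonnegative matrix with row sums $1$ and column sums at most $1$ is a convex combination of matrices of injections from rows to columns.

**Lemma 2.3.** *We have $\lambda(\mu,\nu)=0$ in each of the following cases:*

1. *$\mu$ is non-atomic;*
2. *$\mu$ is uniform on $m$ points and $\mathcal T(\mu,\nu)\neq\emptyset$.*

*Proof.* In the first case, fix a coupling $\pi$ and finite partitions of $X$ and $Y$. Divide each cell $A$ of $X$ into Borel sets $A_B$ of mass $\pi(A\times B)$, indexed by the cells $B$ of $Y$. A non-atomic finite Borel measure on a Polish space can be pushed forward to any Borel measure of equal mass on a Polish space. We can therefore push the restriction of $\mu$ to $\bigcup_AA_B$ forward to $\nu|_B$, for each $B$. The resulting map gives every $A\times B$ the same mass as $\pi$ does.

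In the second case, the point masses of $\nu$ are multiples of $1/m$. Split the points of $Y$ into copies of mass $1/m$. Birkhoff's theorem then writes every coupling as a convex combination of couplings induced by maps. ∎

### 2.3 Related Work

The Mémoli–Needham theorem is a counterpart of Pratelli's theorem in classical optimal transport [Pr]. Hur, Guo and Liang refined it in their study of reversible GM distances [HGL, Theorem 5.5], and there are parallel statements for graphons [J, Theorem 6.9]. These equalities rely on non-atomicity. For finite uniform spaces of equal size, equality holds when the objective is concave. Vayer [V] surveys this case and gives examples in which no permutation is optimal. For the semi-relaxed problem, where the second marginal is unconstrained, see [DNS].

For simple graphs on $n$ vertices, $\mathrm{GM}_1$ and $\mathrm{GW}_1$ are the normalized edit distance and its fractional version. Pikhurko [Pi, Lemma 14] bounded their ratio by $3$. Breitung, Gervens and Grohe improved this to $2$ and found examples with ratio approaching $4/3$ [BGG, Theorem 6 and Proposition 5]. Bounds on the ratio do not make the two distances converge to each other, and the additive gap established for those examples is $O(1/n)$. Our lower bound uses the same arrangement of interleaved points on a cycle, with semicircle markers, as [BGG, Proposition 5]. We reach order $n^{-1/2}$ by placing a dense interaction on each of about $\sqrt n$ such cycles and fixing the markers with a random background graph.

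The closest precedents for our upper bound are the rounding procedures of Arora, Frieze and Kaplan [AFK] and of Chekuri, Vondrák and Zenklusen [CVZ]. These merge matchings along short pieces of alternating cycles. For two uniform measures of the same size $n$, an upper bound of order $n^{-1/2}$, at least up to logarithmic factors, should be attributed to those methods. Lemma 3.3 is a weighted version of this merging, applied to the slots of Shmoys and Tardos [ST]. The contributions of this paper are the inequality for arbitrary measures, the dependence on the size of the target, and the matching lower bounds.

## 3 Comparison for Arbitrary Measures

The following is a quantitative form of the equality problem posed in [MN, Section 3].

**Problem 3.1** (Gap between GM and GW)**.** Given $\mu$ and $\nu$, bound $\mathrm{GM}_p^p-\mathrm{GW}_p^p$ uniformly over network functions with values in a fixed interval.

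**Theorem 1.** *Let $\mathcal X$ and $\mathcal Y$ be measure networks, and let $D>0$ satisfy $|\omega_X(x,x')-\omega_Y(y,y')|\le D$ for all $x,x',y,y'$. Then*
$$\mathrm{GW}_p(\mathcal X,\mathcal Y)^p\le\mathrm{GM}_p(\mathcal X,\mathcal Y)^p\le\mathrm{GW}_p(\mathcal X,\mathcal Y)^p+301\,D^p\big(\lambda(\mu,\nu)+\alpha(\mu,\nu)\big).$$

The first inequality is immediate, and the constant in the second has not been optimized. After reducing to a finite problem, we find a nearly optimal coupling that splits few points. We round it to a random partial map of nearly the same cost. This map may overload parts of $Y$. The key step, Lemma 3.5, shows that a large expected overload would force a large linear gap. One further use of the linear gap then gives a measure-preserving map.

### 3.1 Reduction to a Finite Problem

We may assume that $D=1$ and $\lambda<\infty$. Both network functions are bounded. Their averages over products of cells, along increasing generating sequences of finite partitions, converge in $L^p$ and still satisfy the hypothesis. By (1), we may therefore assume that each network function is constant on the products of cells of a finite partition. Null cells will be ignored.

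Call the cells of $Y$ **bins**. Let $N\le|Y|$ be their number and $v_j$ their masses. Fix $\varepsilon>0$, and refine the partition of $X$ to a finite one in which each cell is a singleton or has mass at most $\varepsilon$. Call these cells **items**, and call their masses $w_i$ their **sizes**.

Let $w_*$ be the largest size. Let $S$ be the sum of $w_i^{3/2}$ over the $N$ largest items, or over all items if there are fewer. Then
$$w_*+S\le\alpha+\varepsilon+N\varepsilon^{3/2}.\tag{2}$$
Put $\Lambda=\lambda+N\varepsilon$.

A **plan** is a nonnegative matrix with row sums $w_i$ and column sums $v_j$. Every coupling determines a plan, and every plan comes from a coupling. In terms of its plan, the $p$-th power of the distortion of a coupling is a quadratic form
$$Q(M)=\sum_{i,j,i',j'}c_{iji'j'}M_{ij}M_{i'j'},\qquad 0\le c_{iji'j'}\le1.$$
This form is monotone on nonnegative matrices. Write $|M|$ for the sum of the entries of $M$, and $\wedge$ for the entrywise minimum. For $M,M'\ge0$ and any plan $P$,
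$$Q(M-M')\le|M|^2+|M'|^2,\tag{3}$$
$$Q(P)\le Q(P\wedge M)+1-|P\wedge M|^2\le Q(M)+2\big(1-|P\wedge M|\big).\tag{4}$$
Any nonnegative matrix with row sums at most $w_i$ and column sums at most $v_j$ can be increased to a plan, by adding the normalized product of the remaining masses.

### 3.2 Sparse Plans

An item is **split** by a plan if its row has more than one positive entry.

**Lemma 3.2.** *There is a plan $P$ with $Q(P)\le\mathrm{GW}_p^p+7w_*+16S$ whose set $F$ of split items satisfies $\sum_{i\in F}w_i^{3/2}\le5S$.*

*Proof.* Let $P^0$ be a plan, $G$ a set of items and $k\ge1$ an integer. Among plans that agree with $P^0$ outside the rows of $G$, let $M$ minimize
$$Q(M)-(2k+1)\sum_{i\in G}\sum_jM_{ij}^2.$$
Then $Q(M)\le Q(P^0)+(2k+1)\sum_{i\in G}w_i^2$. We claim that $M$ splits at most $2N^{1+1/k}$ items of $G$.

For each split item of $G$, join two bins that it uses by an edge. Suppose that this multigraph has a cycle of length $\ell\le2k$, where $\ell=2$ is allowed. Alternating signs around the cycle give a matrix $Z$ with $\ell$ entries $1$, $\ell$ entries $-1$, and zero row and column sums. It is supported where $M>0$, so $M+tZ$ is admissible for small $|t|$. By (3), the coefficient of $t^2$ in the objective is at most $2\ell^2-2\ell(2k+1)<0$. This contradicts minimality, so there is no such cycle.

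If there were more than $2N^{1+1/k}$ edges, repeatedly deleting vertices of degree at most $2N^{1/k}$ would leave a nonempty subgraph of minimum degree greater than $N^{1/k}+1$. More than $N$ non-backtracking walks of length $k$ would start at any one of its vertices. Two of them would share an endpoint, giving a cycle of length at most $2k$. This proves the claim.

Apply this construction to an optimal plan, with $k=3$ and $G$ the set of all items. The cost increases by at most $7w_*$, and at most $2N^{4/3}$ items are split. If there are at most $N$ items in total, we are done.

Otherwise, let $w$ be the $N$-th largest size, so that $w\le1/N$ and $Nw^{3/2}\le S$. Apply the construction again, with $k=\lfloor\log_2N\rfloor+1$ and $G$ the set of split items outside the $N$ largest. The cost increases by at most
$$2(2k+1)N^{4/3}w^2\le2(2\log_2N+3)N^{-1/6}S\le16S.$$
At most $4N$ items of $G$ remain split. Hence $\sum_{i\in F}w_i^{3/2}\le S+4Nw^{3/2}\le5S$. ∎

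Fix this plan $P$ and set $F$, and put $T=\sum_{i\in F}w_i^{3/2}$.

### 3.3 Rounding

For each bin $j$, take an interval of length $P_{ij}/w_i$ for every $i\in F$, open on the left and closed on the right. Lay these intervals consecutively from $0$, in nonincreasing order of $w_i$. Define $g_j:(0,\infty)\to[0,\infty)$ to be $w_i$ on the interval of $i$ and zero after the last interval. Thus $g_j$ is nonincreasing, and its integral is $v_j':=\sum_{i\in F}P_{ij}$.

A **slot** is a pair $(j,s)$ with $s\in\{1,\dots,|F|\}$. Let $\xi_{i,js}$ be the length of the intersection of $(s-1,s]$ with the interval of $i$ in bin $j$. The item-by-slot matrix $\xi$ has row sums $1$ and column sums at most $1$. Whenever $\xi_{i,js}>0$,
$$w_i\ge g_j(s),\qquad\text{and}\qquad w_i\le g_j(s-1)\ \text{ if }s\ge2.\tag{5}$$

A **matching** is an injection $\sigma$ from a subset of $F$ to the slots. Its matrix $M^\sigma$ agrees with $P$ in the rows outside $F$. For $i\in F$, the entry $M^\sigma_{ij}$ is $w_i$ if $\sigma(i)$ is a slot of bin $j$, and zero otherwise.

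**Lemma 3.3.** *There are a random matching $\sigma$ and numbers $\kappa_i\in[1-4\sqrt{w_i},1]$ such that*
$$\mathbb P\big(\sigma(i)=(j,s)\big)=\kappa_i\xi_{i,js}\qquad\text{and}\qquad\mathbb E\,Q(M^\sigma)\le Q(P)+9T.$$

*Proof.* We may assume that $F\ne\emptyset$. Consider any random matching with marginals $\kappa_i\xi_{i,js}$, where $\kappa_i\le1$. Then $\mathbb EM^\sigma\le P$. Write $\Delta=\mathbb EQ(M^\sigma)-Q(P)$. Birkhoff's theorem supplies such a matching with all $\kappa_i=1$ and $\Delta\le1$.

For $\theta\in(0,1]$, construct a new random matching from two independent copies $\sigma_0,\sigma_1$ as follows.

1. Draw an arrow $i\to i'$ when $\sigma_1(i)$ and $\sigma_0(i')$ are defined and equal. Each item has at most one incoming and one outgoing arrow.
2. Mark each $i\in F$ independently with probability $\theta\sqrt{w_i}$, and erase the arrows incident to marked items. Call the resulting connected components **segments**.
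3. On each segment, use $\sigma_0$ or $\sigma_1$ according to an independent fair coin. Then unmatch the marked items.

Two distinct unmarked items with the same slot would use different coin outcomes and be joined by an arrow, which is impossible. The result is therefore a matching. Its marginals are the old ones multiplied by $1-\theta\sqrt{w_i}$.

Write $M_0,M_1$ for the matrices of $\sigma_0,\sigma_1$. For a segment $K$, let $w(K)$ be its total size and $D_K$ the restriction of $M_0-M_1$ to its rows. Before the marked items are unmatched, the new matrix is $\frac12(M_0+M_1)+\frac12\sum_K\pm D_K$. By independence and (3), the expected value of $Q$ at this matrix is at most
$$\tfrac12\mathbb EQ(M_0)+\tfrac12Q(\mathbb EM_0)+\tfrac12\mathbb E\sum_Kw(K)^2.$$
Unmatching cannot increase $Q$. The new excess $\Delta'$ therefore satisfies
$$\Delta'\le\tfrac12\Delta+\tfrac12\mathbb E\sum_Kw(K)^2.$$

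Let $K(i)$ be the segment of $i$. Charging each pair of items to its larger member gives
$$\sum_Kw(K)^2\le\sum_{i\in F}w_i^2+2\sum_{i\in F}w_i^{3/2}\sum_{i'\in K(i)\setminus\{i\}}\sqrt{w_{i'}}.$$
Condition on $\sigma_0,\sigma_1$, and let $i_1,i_2,\dots$ be the distinct items other than $i$ met by following the original arrows from $i$. The number
$$\theta\sqrt{w_{i_k}}\;\mathbb P(i_1,\dots,i_{k-1}\text{ are unmarked})$$
is the probability that $i_k$ is the first marked item in this list. These numbers sum to at most $1$, and the same holds in the backward direction. Every other item of $K(i)$ is reached in one of the two directions without passing a mark. The inner sum thus has expectation at most $2/\theta$, and we obtain
$$\Delta'\le\frac\Delta2+\frac{5T}{2\theta}.$$

Start from the Birkhoff matching and apply the construction with $\theta=2^{-h/2}$ for $h=H-1,\dots,1,0$, in that order. Since $\sum_{h\ge0}2^{-h/2}<3.5$, the final matching has $\kappa_i\ge1-4\sqrt{w_i}$ and $\Delta\le2^{-H}+8.75\,T$. Take $H$ large. ∎

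### 3.4 Restoring the Second Marginal

A **packing** places some of the items in bins so that the total size in bin $j$ is at most $v_j$. The unused mass $u_j\ge0$ is the **hole** of bin $j$. A coupling can fill a hole with part of a larger atom, whereas a map cannot. The next lemma turns this observation into a lower bound on the linear gap.

**Lemma 3.4.** *Fix a packing. Let $\gamma$ be a nonnegative matrix, supported on the rows of unpacked items, with row sums at most $w_i$ and column sums at most $u_j$. Then*
$$\sum_{i,j}\gamma_{ij}\Big(1-\frac{u_j}{w_i}\Big)^+\le\Lambda.$$

*Proof.* Define a step function by $r_{ij}=1$ if $i$ is packed in $j$, by $r_{ij}=(1-u_j/w_i)^+$ if $i$ is an unpacked singleton, and by $r_{ij}=0$ otherwise. Add $\gamma$ to the matrix of the packing and increase the result to a plan. This gives a coupling $\pi$ with
$$\int r\,d\pi\ge\sum_j(v_j-u_j)+\sum_{i,j}\gamma_{ij}r_{ij}.$$

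Now let $\phi\in\mathcal T(\mu,\nu)$. If $\phi$ sends an unpacked singleton of size $w_i>u_j$ into bin $j$, then that bin contributes at most $(w_i-u_j)+(v_j-w_i)=v_j-u_j$ to $\int r\,d\pi_\phi$. Otherwise only items packed in $j$ contribute there, and the same bound holds. Hence $\sum\gamma_{ij}r_{ij}\le\lambda$.

Items that are not singletons contribute to the sum in the statement only in bins with $u_j<\varepsilon$. Their total contribution is at most $N\varepsilon$. ∎

For the random matching of Lemma 3.3, let $e_j=\sum_iM^\sigma_{ij}-v_j$.

**Lemma 3.5.** $\ \mathbb E\sum_je_j^+\le w_*+56\Lambda+20T.$

*Proof.* Let $A_{js}$ be the size of the item in slot $(j,s)$, or zero if the slot is empty. Write $A_j=A_{j1}$. Define the deterministic quantities
$$b_j=g_j(1),\qquad U_j=v_j'-\sum_{s\ge1}g_j(s),$$
and the random quantities
$$h_j=v_j'-\sum_{s\ge2}A_{js},\qquad z_j=\sum_{s:\,(j,s)\text{ empty}}g_j(s).$$
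Thus $h_j$ is the room left for the first slot, and $e_j=A_j-h_j$. Since $g_j$ is nonincreasing, $U_j\ge0$ and $\int_0^1g_j\le U_j+b_j$. Summing (5) over the slots gives
$$U_j\le h_j\le U_j+b_j+z_j,\qquad e_j\ge-U_j-z_j.\tag{6}$$

A slot with $g_j(s)>0$ has $\sum_i\xi_{i,js}=1$, so it is empty with probability $\sum_i(1-\kappa_i)\xi_{i,js}$. By (5),
$$\mathbb E\sum_jz_j\le\sum_{i\in F}(1-\kappa_i)w_i\le4T.\tag{7}$$

Say that bin $j$ has **type I** if $b_j>4U_j$, and **type II** otherwise. For a given outcome of $\sigma$, call $j$ **intact** if $z_j\le U_j$. The **contents** of a bin are all items placed there by $M^\sigma$, including those outside $F$. We bound the overload in three parts.

*Bins of type I.* Fix an outcome. List the intact type I bins with $e_j<0$ as $j_1,j_2,\dots$, in nonincreasing order of $e_j^-$. In each of them the first slot is occupied, since otherwise $z_j\ge b_j>U_j$. By (6), they satisfy
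$$e_j^-\le2U_j<b_j/2\le A_j/2.$$
In particular, $e_{j_1}^-\le w_*$.

Choose a parity, and pack only the contents of the bins $j_t$ with $t\ge2$ of that parity. The hole of such a bin is $e_{j_t}^-$. Let $\gamma$ fill it from the item in the first slot of $j_{t-1}$. This item is unpacked and has size at least $2e_{j_t}^-$. By Lemma 3.4, these holes sum to at most $2\Lambda$.

A bin that is not intact has $e_j^-\le2z_j$. Using both parities, we get
$$\sum_{\text{type I}}e_j^-\le w_*+4\Lambda+2\sum_{\text{type I}}z_j.$$
Since $\mathbb EM^\sigma\le P$, we have $\mathbb Ee_j^+\le\mathbb Ee_j^-$ for every $j$. Types are deterministic, so
$$\mathbb E\sum_{\text{type I}}e_j^+\le w_*+4\Lambda+2\,\mathbb E\sum_{\text{type I}}z_j.\tag{8}$$

*Bins of type II with $A_j\le12U_j$.* Fix an outcome, and consider the bins of this kind with $e_j>0$. Pack their contents except for the first slots. The holes satisfy $U_j\le h_j<A_j$. Let $\gamma$ fill each hole from the item just removed from that bin. The corresponding term in Lemma 3.4 is
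$$h_j\Big(1-\frac{h_j}{A_j}\Big)=\frac{h_je_j}{A_j}\ge\frac{e_j}{12}.$$
These bins therefore have total overload at most $12\Lambda$.

*Bins of type II with $A_j>12U_j$.* For a type II bin $j$, call $i\in F$ **large for $j$** if $w_i>12U_j$. Let $t_j$ be the sum of $P_{ij}$ over these items. Since $e_j\le A_j$, the expected overload of $j$ in the present case is at most $t_j$. A large item has $w_i>b_j$. It can therefore occupy no slot of $j$ but the first, and
$$t_j\le\int_0^1g_j\le5U_j.$$

Fix an outcome, and activate each bin independently with probability $1/2$. Pack the contents of the active bins except for their first slots. Put $\gamma_{ij}=P_{ij}/5$ whenever $j$ is active, intact and of type II, and $i$ is unpacked and large for $j$. Put $\gamma_{ij}=0$ otherwise. By (6), the hole of such a bin lies in $[U_j,6U_j]$. Lemma 3.4 therefore applies and gives $\frac12\sum\gamma_{ij}\le\Lambda$.

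If $i$ is large for $j$, then with probability at least $1/4$ the bin $j$ is active and $i$ is unpacked. Indeed, $i$ is always unpacked if it is unmatched or matched into $j$. If it is matched into another bin, it suffices for that bin to be inactive. Averaging over the activations shows that the $t_j$ of intact type II bins sum to at most $40\Lambda$. The other type II bins have $t_j\le5z_j$. Hence
$$\sum_{\text{type II}}t_j\le40\Lambda+5\,\mathbb E\sum_{\text{type II}}z_j.$$

Adding this to (8) and the bound $12\Lambda$, and using (7), proves the lemma. ∎

*Proof of Theorem 1.* Fix an outcome of $\sigma$, and let $r$ be the step function indicating the positive entries of $M^\sigma$. Scale down the overloaded columns of $M^\sigma$ and increase the result to a plan. This gives a coupling with $\int r\,d\pi\ge|M^\sigma|-\sum_je_j^+$. Since $\Lambda>\lambda$, some $\phi\in\mathcal T(\mu,\nu)$ satisfies
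$$\int r\,d\pi_\phi\ge|M^\sigma|-\sum_je_j^+-\Lambda.$$
Let $P^\phi$ be its plan. Every positive entry in row $i$ of $M^\sigma$ equals $w_i$, so the left side is $|P^\phi\wedge M^\sigma|$. By (4),
$$\mathrm{GM}_p^p\le Q(M^\sigma)+2\Big(1-|M^\sigma|+\sum_je_j^+ +\Lambda\Big).$$

Take expectations, noting that $\mathbb E(1-|M^\sigma|)=\sum_{i\in F}(1-\kappa_i)w_i\le4T$. Lemmas 3.3, 3.5 and 3.2 give
$$\mathrm{GM}_p^p\le Q(P)+57T+2w_*+114\Lambda\le\mathrm{GW}_p^p+9w_*+301S+114\Lambda.$$
Finally, use (2) and let $\varepsilon\to0$ with $N$ fixed. ∎

### 3.5 Unbounded Network Functions

**Corollary 3.6.** *Let $\mathcal X,\mathcal Y\in\mathsf N_p$ and $R>0$, and put $\tau(R)=\|(|\omega_X|-R)^+\|_{L^p}+\|(|\omega_Y|-R)^+\|_{L^p}$. Then*
$$\mathrm{GM}_p(\mathcal X,\mathcal Y)\le\mathrm{GW}_p(\mathcal X,\mathcal Y)+2R\big(301(\lambda+\alpha)\big)^{1/p}+2\tau(R).$$

*Proof.* Truncate both network functions to $[-R,R]$ and apply Theorem 1 with $D=2R$. Take $p$-th roots, and use (1) once for each distance. ∎

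If $\mu$ is non-atomic, then $\alpha=0$, and $\lambda=0$ by Lemma 2.3. Letting $R\to\infty$ recovers [MN, Theorem 2], with no condition on $\nu$.

## 4 Tightness of the Comparison

For $\{0,1\}$-valued network functions, $\mathrm{dis}_p^p$ is the probability that the two functions disagree. In particular, it does not depend on $p$.

### 4.1 General Measures

**Proposition 4.1.** *For any $\mu,\nu$ and any Borel set $Y_0\subset Y$, there are symmetric $\{0,1\}$-valued network functions with*
$$\mathrm{GM}_p^p-\mathrm{GW}_p^p\ge4\,\nu(Y_0)\big(1-\nu(Y_0)\big)\sum_ia_i^2.$$
*Consequently, $\mathrm{GM}_p=\mathrm{GW}_p$ for all bounded network functions if and only if $\mu$ is non-atomic or $\nu$ is a Dirac mass.*

*Proof.* Let $\omega_X(x,x')=1$ exactly when $x\ne x'$. Let $\omega_Y(y,y')=0$ exactly when just one of $y,y'$ lies in $Y_0$. Put $q=2\nu(Y_0)(1-\nu(Y_0))$ and $s=\sum_ia_i^2$. For every coupling,
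$$\mathrm{dis}_p(\pi)^p=q+s-2(\pi\otimes\pi)\{x=x',\ \omega_Y(y,y')=0\}.$$
The last event has probability $0$ for a map and $qs$ for the product coupling. This proves the inequality and the necessity of the stated condition. Sufficiency follows from Theorem 1 when $\mu$ is non-atomic. When $\nu$ is a Dirac mass, the only coupling is induced by a map. ∎

**Example 4.2** (The linear gap is needed)**.** Fix $t\in(0,1/2]$ and a set $A$ of $N$ points in $X=Y=[0,1]$. Let $\mu=\nu$ be $1-t$ times Lebesgue measure plus $t$ times the uniform measure on $A$. Choose a Borel set $A'\subset A^c$ of mass $t$, and put $\omega_X(x,x')=\mathbf 1_A(x)$ and $\omega_Y(y,y')=\mathbf 1_{A'}(y)$.

Coupling $A$ with $A'$ shows that $\mathrm{GW}_p=0$. Every measure-preserving map sends $A$ into $A$, so $\mathrm{GM}_p^p=2t$. On the other hand, $\alpha\to0$ as $N\to\infty$.

We also have $\lambda\le2t$. Indeed, the restriction of any coupling to $A^c\times A^c$ has mass at least $1-2t$, and it is dominated by a self-coupling of $\mu|_{A^c}$. Realize the cell masses of that self-coupling by a map, as in Lemma 2.3, and extend the map by the identity on $A$. Thus the term $\lambda$ in Theorem 1 cannot be replaced by a function that is $o(\lambda)$ as $\lambda\to0$.

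We do not claim a matching lower bound for every individual pair of measures. For uniform measures we now prove one.

### 4.2 Discrete Spaces

Let $\mu$ and $\nu$ be uniform on $m$ and $n$ points. Measure-preserving maps exist exactly when $n\mid m$. In that case, let $\Gamma_p(m,n)$ be the supremum of $\mathrm{GM}_p^p-\mathrm{GW}_p^p$ over $[0,1]$-valued network functions.

**Theorem 2.** *There is an absolute constant $c>0$ such that, whenever $n\ge2$ and $n\mid m$,*
$$c\Big(\frac1m+\frac n{m^{3/2}}\Big)\le\Gamma_p(m,n)\le301\Big(\frac1m+\frac n{m^{3/2}}\Big).$$
*The lower bound is achieved by symmetric $\{0,1\}$-valued network functions.*

In the examples, points of $X$ lie halfway between points of $Y$ on a number of cycles. The cheapest maps shift all such points on a cycle in the same direction. A coupling does better by sending half of each point in each direction.

To rule out maps that ignore the cycles, we need a variant of the robust asymmetry of random graphs (compare [KSV]). We use McDiarmid's inequality [McD]: if a function of $r$ independent bits changes by at most $d$ when one bit is flipped, then it lies $t$ or more below its mean with probability at most $\exp(-2t^2/(rd^2))$.

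**Lemma 4.3.** *Let $n$ be sufficiently large. Partition an $n$-point set $Y$ into classes, at least $0.99n$ of which are singletons. There is a symmetric function $R:Y\times Y\to\{0,1\}$, depending only on the classes of its arguments, such that for all permutations $\sigma,\tau$ of $Y$,*
$$\#\{(y,y'):R(y,y')\ne R(\sigma y,\tau y')\}\ge\frac n{20}\,\#\{y:\sigma y\text{ is not in the class of }y\}.$$

*Proof.* Define $R$ by an independent fair bit for each unordered pair of classes, allowing the two classes to coincide. Call the points in singleton classes **anchors**.

With probability $1-n^2e^{-\Omega(n)}$, the rows of any two distinct classes differ at $n/3$ or more anchors. On this event the inequality holds whenever $\tau$ moves at most $n/6$ anchors, because each $y$ counted on the right then gives at least $n/6$ disagreements.

Now fix $\sigma,\tau$ such that $\tau$ moves more than $n/6$ anchors. Consider the pairs $(y,y')$ for which $y,\sigma y,y',\tau y'$ are all anchors and $\tau y'\notin\{y,y'\}$. Their number is at least
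$$(n/6-n/100)(0.98n-1)\ge0.15n^2.$$
Each compares two different bits, so it gives a disagreement with probability $1/2$. Each bit affects at most four of these pairs. The probability of fewer than $n^2/20$ disagreements is therefore $e^{-\Omega(n^2)}$. A union bound over at most $(n!)^2$ choices of $\sigma,\tau$ finishes the proof. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and Lemma 2.3. Proposition 4.1 with $|Y_0|=\lfloor n/2\rfloor$ gives $\Gamma_p(m,n)\ge8/(9m)$. This suffices if $n<\sqrt m$, or if $m$ is below an absolute constant. Assume from now on that $m$ is large and $n\ge\sqrt m$.

*The construction.* Put $k=m/n$. Let $L$ be the largest even integer not exceeding $\sqrt m/240$, and let $B=\lfloor n/(240L)\rfloor$. Then
$$L\ge\frac{\sqrt m}{480},\qquad B\ge\frac n{480L},\qquad kB\ge L.\tag{9}$$

Choose in $Y$ a family of $B$ disjoint **rings** of $L$ points each. Give the points of each ring the even **positions** in $\mathbb Z/2L\mathbb Z$. Choose $LB$ further points as **markers**, and give each label $\ell\in\{0,\dots,L-1\}$ to $B$ of them. The classes of $Y$ are the rings and the singletons outside the rings. Let $R$ be given by Lemma 4.3.

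Let $X=Y\times\{1,\dots,k\}$, with projection $\rho:X\to Y$. Pull back the classes, rings, markers and labels along $\rho$. A ring point $(y,t)$ has the position of $y$ if $t\ge2$, and that position plus one if $t=1$. Each ring of $X$ thus has one point at each odd position and $k-1$ points at each even position.

Start with $\omega_Y=R$ and $\omega_X=R\circ(\rho\times\rho)$, and overwrite the following entries symmetrically with zeros and ones.

- In both networks, a ring point and a marker with label $\ell$ have value $1$ exactly when the position of the ring point lies in $\{\ell,\dots,\ell+L-1\}$.
- Two points of the same ring of $Y$ have value $1$ exactly when their positions agree modulo $4$.
- Two points of the same ring of $X$ have value $1$ exactly when their positions are both odd and differ modulo $4$.

In each network, the overwritten pairs lie in $K\times K$, where $K$ is the set of ring points and markers. This set has mass at most $1/120$.

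*Some optimal map preserves classes.* Let $\phi\in\mathcal T(\mu,\nu)$. Let $E$ be the set of $x$ for which $\phi(x)$ and $\rho(x)$ lie in different classes, and put $\eta=\mu(E)$. Corresponding classes have equal mass, so there is a class-preserving $\phi'\in\mathcal T(\mu,\nu)$ that agrees with $\phi$ outside $E$. The costs of the two maps can differ only on $Z=(E\times X)\cup(X\times E)$.

The map $\phi'$ has disagreements only on overwritten pairs, so its cost on $Z$ is at most $2\eta/120$.

By Birkhoff's theorem, $(\rho,\phi)_\#\mu$ is a convex combination of permutation couplings of $Y$. Average Lemma 4.3 over two independent permutations from this combination. It follows that $R(\rho x,\rho x')\ne R(\phi x,\phi x')$ on a set of mass at least $\eta/20$, and this set lies in $Z$. The pairs in $Z$ that were overwritten, or whose images under $\phi$ were overwritten, have mass at most $4\eta/120$. The cost of $\phi$ on $Z$ is therefore at least
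$$\frac\eta{20}-\frac{4\eta}{120}=\frac{2\eta}{120}.$$
Hence $\phi'$ is at least as good as $\phi$.

*The cost of a class-preserving map.* Fix such a map $\phi$ and a ring of $X$. For $x$ in the ring, let $\delta_x\in(-L,L]$ represent the position of $\phi(x)$ minus the position of $x$.

A step from position $t$ to $t+1$ changes membership in $\{\ell,\dots,\ell+L-1\}$ only for $\ell\equiv t+1\pmod L$. Thus $x$ and $\phi(x)$ differ on exactly $|\delta_x|$ labels. Each label belongs to $kB$ markers of $X$. The contribution of the ring to $m^2\,\mathrm{dis}_p(\pi_\phi)^p$ is therefore
$$2kB\sum_x|\delta_x|+W-2J,\qquad W=\frac{L^2}2+\frac{k^2L^2}2.\tag{10}$$
The two terms of $W$ count the ordered pairs in the ring with $\omega_X=1$ and with $\omega_Y\circ(\phi\times\phi)=1$, respectively. The number $J$ counts the pairs with both values equal to $1$.

Every even position receives $k$ points, so $\sum_x\delta_x\equiv L\pmod{2L}$. Choose $s\in\{\pm1\}$ with $s\sum_x\delta_x\ge L$. Among the points at odd positions, suppose that $q_1$ have $\delta_x=-s$ and $q_2$ have $|\delta_x|\ge3$. The remaining ones have $\delta_x=s$. Then
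$$\sum_x|\delta_x|\ge s\sum_x\delta_x+2q_1\ge L+2q_1,\qquad\sum_x|\delta_x|\ge L+2q_2.$$
With $q=q_1+q_2$, this gives $\sum_x|\delta_x|\ge L+q$.

A pair counted by $J$ cannot have both displacements equal to $s$. Each point at an odd position belongs to $L$ ordered pairs in the ring with $\omega_X=1$. Hence $J\le qL$. Since $kB\ge L$, the quantity (10) is at least $2kBL+W$. Summing over the rings gives
$$\mathrm{GM}_p^p\ge V:=\frac{B(2kBL+W)}{m^2}.\tag{11}$$

*A better coupling.* Split each point at an odd position equally between the two neighbouring positions of its ring, and follow $\rho$ at all other points. This defines a coupling. Formula (10) remains valid with expected counts, since $W$ depends only on the marginals.

The total absolute displacement in each ring is $L$. A pair in the ring with $\omega_X=1$ has image value $1$ exactly when its two displacements differ, which happens with probability $1/2$. Thus $J=L^2/4$, and
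$$\mathrm{GW}_p^p\le V-G,\qquad G:=\frac{BL^2}{2m^2}\ge\frac1{460800}\cdot\frac n{m^{3/2}},\tag{12}$$
by (9). Together, (11) and (12) prove the theorem. ∎

### 4.3 Metric Measure Spaces and Graphs

A gap between $p$-th powers need not give a comparable gap between their roots. In the examples above with $m=n$, however, the cost $V$ has the same order as the gap $G$. This determines the optimal rate for the distances themselves.

**Theorem 3.** *There is an absolute constant $c'>0$ such that, for each $p$ and all sufficiently large $n$,*
$$\frac{c'}p\,n^{-1/(2p)}\le\sup_{\mathcal X,\mathcal Y}\big(\mathrm{GM}_p(\mathcal X,\mathcal Y)-\mathrm{GW}_p(\mathcal X,\mathcal Y)\big)\le602^{1/p}\,n^{-1/(2p)},$$
*where the supremum is over $n$-point metric spaces of diameter at most one with uniform measures. The same bounds hold for simple graphs on $n$ vertices, with uniform measures and adjacency network functions.*

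*Proof.* The upper bound follows from Theorem 2 and the inequality $(a-b)^p\le a^p-b^p$ for $a\ge b\ge0$.

For the lower bound, take the preceding construction with $m=n$. Then $k=1$, $W=L^2$ and $L\le B$, so
$$V\le\frac{3B^2L}{n^2}\le\frac3{240^2L}\le n^{-1/2}.$$
To obtain graphs, set the diagonal entries of both network functions to zero. To obtain metrics, also add $1$ to every off-diagonal entry. All nonzero distances are then $1$ or $2$, so the triangle inequality holds.

In either case, the distortion integrand changes only where $x=x'$ or $y=y'$, and by at most $2^p$. This set has $\pi\otimes\pi$-measure at most $2/n$ for every coupling $\pi$. For large $n$ we have $2^{p+1}/n\le G/4$. By (11), (12) and the mean value theorem, the modified spaces satisfy
$$\mathrm{GM}_p-\mathrm{GW}_p\ge\Big(V-\frac G4\Big)^{1/p}-\Big(V-\frac{3G}4\Big)^{1/p}\ge\frac G{2p}\,V^{1/p-1}\ge\frac{n^{-1/(2p)}}{921600\,p}.$$
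In the metric case, halve both metrics to make the diameters at most one. ∎

**Remark 4.4.** For graphs and $p=1$, Theorem 3 says that the edit distance between two $n$-vertex graphs exceeds the fractional edit distance by $\Theta(n^{3/2})$ edge changes in the worst case.

## References

[AFK] S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.* 92 (2002), 1–36.

[BGG] J. Breitung, T. Gervens and M. Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.

[CM] S. Chowdhury and F. Mémoli. The Gromov–Wasserstein distance between networks and stable network invariants. *Inf. Inference* 8 (2019).

[CVZ] C. Chekuri, J. Vondrák and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. *Proc. SODA*, 2011.

[DNS] C. Dufour, U. Naepels and L. V. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223, 2026.

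[HGL] Y. Hur, W. Guo and T. Liang. Reversible Gromov–Monge sampler for simulation-based inference. *SIAM J. Math. Data Sci.* 6 (2024).

[J] S. Janson. *Graphons, cut norm and distance, couplings and rearrangements.* NYJM Monographs 4, 2013.

[KSV] J. H. Kim, B. Sudakov and V. H. Vu. On the asymmetry of random regular graphs and random graphs. *Random Structures Algorithms* 21 (2002).

[M] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11 (2011).

[McD] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[MN] F. Mémoli and T. Needham. Comparison results for Gromov-Wasserstein and Gromov-Monge distances. arXiv:2212.14123.

[Pi] O. Pikhurko. An analytic approach to stability. *Discrete Math.* 310 (2010).

[Pr] A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.* 43 (2007).

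[ST] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62 (1993).

[V] T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265, 2026.
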